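\documentclass[reqno,11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{assump}[thm]{Assumption}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newtheorem{nrem}[thm]{Notational Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\wt}{\widetilde}
\newcommand{\ii}{\mathrm i}
\newcommand{\dd}{\mathrm d}
\newcommand{\caO}{\mathcal O}
\newcommand{\caE}{\mathcal E}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\diag}{diag}

\title{Fluctuations of the largest eigenvalue of a\\ periodically transformed spike without noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

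\begin{document}
\maketitle

\begin{abstract}
We study the $N\times N$ matrix obtained by applying a smooth, normalized periodic function entrywise to a rank-one Gaussian spike with entries of size $N^\alpha$. No noise is added, so the matrix is a function of only $N$ random variables. We prove that its largest eigenvalue nevertheless has GOE Tracy--Widom fluctuations when $\alpha>11/6$. This exponent is sharp: for $5/3<\alpha<11/6$ the fluctuations are Gaussian, on a larger scale and around a shifted edge, and we compute both. We also prove that the largest eigenvalue converges to $2$ when $\alpha>3/2$ and is an outlier when $1<\alpha<3/2$.
\end{abstract}

\section{Introduction}

Principal component analysis (PCA) is often applied after a nonlinear function has acted on every entry of the data. A basic model for this situation is the transformed spiked Wigner matrix
\begin{equation}\label{eq:source}
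N^{-1/2}f\big(\sqrt N W_{ij}+\sqrt{\lambda N}\,x_ix_j\big),
\end{equation}
where $W$ is a Wigner matrix, $x$ is the spike, and $\lambda$ is the signal-to-noise ratio (SNR). For fixed $\lambda$, Lee and Lee \cite{LL} proved that the largest eigenvalue undergoes a Baik--Ben Arous--P\'ech\'e (BBP) transition between Tracy--Widom and Gaussian fluctuations. Their analysis rests on two facts. The spike is small inside $f$, so that $f$ can be expanded, and the independent entries of $W$ supply the random matrix statistics.

In this paper, we ask what the transformation does when both facts fail. We set $W=0$, take $f$ periodic, and let the spike be strong. With $x=y/\sqrt N$ for a standard Gaussian vector $y$, and with $L=\sqrt{\lambda/N}$, the matrix \eqref{eq:source} becomes
\begin{equation}\label{eq:model}
\wt M_{ij}=N^{-1/2}f(Ly_iy_j),\qquad L=N^\alpha .
\end{equation}
The question is how strong the spike must be before the transformation turns it into Wigner noise, as far as the largest eigenvalue can tell.

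Heuristically, most pairs of rows of $\wt M$ are almost orthogonal. However, if $\tau=L(y_i-y_j)$ is small, rows $i$ and $j$ almost coincide. Two equal rows act as one row of doubled variance, and such a row sits exactly at the BBP threshold. A close pair therefore acts as a spike at distance of order $\tau^2$ below the threshold. The critical window has width $N^{-1/3}$, so it contains about $N^{-1/6}N^2/L$ of these spikes. This suggests a transition at $L=N^{11/6}$. Three almost equal rows are supercritical, and they occur when $L\ll N^{3/2}$.

\subsection{Contributions}

We prove that both transitions occur. Let $f$ be smooth and periodic with mean $0$ and mean square $1$, and let $\mu_1$ be the largest eigenvalue of $\wt M$.
\begin{itemize}
\item (Tracy--Widom case) If $\alpha>11/6$, then $N^{2/3}(\mu_1-2)$ converges to the GOE Tracy--Widom distribution.
\item (Gaussian case) If $5/3<\alpha<11/6$, then $\mu_1$ is asymptotically Gaussian with mean $2+5s^2$ and variance $2s/N$, where $s$ is an explicit multiple of $(N/L)^{2/5}$.
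\item (Limit) If $\alpha>3/2$, then $\mu_1\to2$ in probability. If $1<\alpha<3/2$, then $\mu_1\ge3/\sqrt2-o(1)$ with probability tending to one.
\end{itemize}
See Theorems \ref{thm:main} and \ref{thm:limit} for the precise statements.

The main difficulty is that a whole row of $\wt M$ is determined by one real number. The usual concentration estimates for quadratic forms in a row are then false. Moreover, when $L\ll N^2$ there are strongly correlated rows, and the Gaussian case is caused by them. We build the matrix one row at a time and follow the resolvent along a discrete characteristic. We control it simultaneously in the direction of every row that could be added later. The estimates close because of a fourth moment formula that holds uniformly over all delocalized linear forms in a row. Close pairs are inserted last, as further steps of the same flow.

\subsection{Applications}

\textbf{Periodic activations.} The matrix \eqref{eq:model} is a symmetric feature matrix for one-dimensional inputs, such as a matrix of random Fourier features \cite{RR}. Our results give the frequency above which independent entries correctly predict the law of its largest eigenvalue. They also show that the limit of this eigenvalue is predicted correctly at much lower frequencies.

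\textbf{Sampling with few random bits.} Rounding each $y_i$ to $C\log N$ binary digits changes $\wt M$ by $o(N^{-2/3})$ in norm. Thus \eqref{eq:model} produces Tracy--Widom fluctuations from $O(N\log N)$ random bits.

\subsection{Related Works}

The BBP transition was found in \cite{BBP} and extended to deformed Wigner matrices in, e.g., \cite{Peche,KY}. Entrywise transformations were used to improve PCA in \cite{LKZ,PWBM}. Transformed models with growing SNR were studied in \cite{GKKMZ,Feldman,MH}, the fluctuations of the largest eigenvalue in \cite{LL}, and linear statistics in \cite{CL}. All these models contain independent noise. A change from Tracy--Widom to Gaussian fluctuations caused by a random deformation appears in \cite{LS}.

Less is known for dense matrices generated by few random variables. Random Vandermonde matrices correspond to $L\asymp N$, and there close nodes are known to create large eigenvalues \cite{TWh}. A global law for matrices defined by the skew-shift was proved in \cite{ALY}. Bulk universality was proved in \cite{AL} for matrices defined by the doubling map, where the entries are almost independent beyond a polylogarithmic range. Numerical evidence of universality for random subsets of structured frames is given in \cite{HZG}. Kernel matrices of high-dimensional data are treated in \cite{CS,DV}, and edge universality for sample covariance matrices of nonlinear data in \cite{NL}. To our knowledge, neither the fluctuations nor the thresholds for \eqref{eq:model} were known.

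Several ideas in the proof come from earlier work. Local laws along characteristics were developed in \cite{HL,vSW,Bourgade}; see \cite{HXX} for a dynamical treatment of corners processes. Bounding the largest eigenvalue by a moving barrier goes back to \cite{BSS,SV}. Our estimate on large values adapts the use of Maurey's method in \cite{RV,HR}, and the almost-orthogonality argument in Appendix \ref{app:entries} is of Hal\'asz--Montgomery type. The Green function comparison follows the scheme of \cite{EYY}.

\subsection{Organization of the Paper}

Section \ref{sec:main} defines the model and states the results. Section \ref{sec:local} introduces the flow and the local law. Sections \ref{sec:gauss} and \ref{sec:tw} outline the Gaussian and the Tracy--Widom cases, and Section \ref{sec:concl} lists open questions. The proofs are completed in the appendices.

\begin{nrem}
Constants $c,C>0$ may depend on $f$ and $\alpha$, except in exponents of the form $C\delta$, where $C$ is absolute. We write $X\lesssim Y$ for $|X|\le CY$. A quantity is \emph{negligible} if it is $O(N^{-D})$ for every $D$, and an event holds \emph{with overwhelming probability} if its complement has negligible probability. We write $X\prec Y$ or $X=\caO(Y)$ if, for each $\epsilon>0$, $|X|\le N^\epsilon Y$ with overwhelming probability. The symbol $\preceq$ is the order on symmetric matrices. Resolvents are written as $(z-H)^{-1}$.
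\end{nrem}

\section{Main Result}\label{sec:main}

\subsection{Definition of the Model}

\begin{assump}\label{ass:f}
The function $f:\R\to\R$ is $C^\infty$, $2\pi$-periodic, and independent of $N$. It satisfies $\int_0^{2\pi}f=0$ and $\frac1{2\pi}\int_0^{2\pi}f^2=1$.
\end{assump}

We write $f(x)=\sum_p\hat f(p)e^{\ii px}$ and set $\kappa_f=\frac1{2\pi}\int_0^{2\pi}(f')^2$. We let $\nu_f=2$ if $f$ is even or odd, and $\nu_f=1$ otherwise.

\begin{defn}[Transformed spike]
Let $y_1,\dots,y_N$ be independent standard Gaussian variables, and let $L=N^\alpha$ for a fixed $\alpha>1$. The transformed spike is the $N\times N$ matrix $\wt M$ in \eqref{eq:model}.
\end{defn}

\subsection{Main Result}

\begin{thm}\label{thm:main}
Let $\wt M$ be a transformed spike with $f$ satisfying Assumption \ref{ass:f}.
\begin{itemize}
\item (Tracy--Widom case) If $\alpha>11/6$, then
\[
N^{2/3}\big(\mu_1(\wt M)-2\big)\Rightarrow TW_1 .
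\]
\item (Gaussian case) If $5/3<\alpha<11/6$, then
\begin{equation}\label{eq:s}
\sqrt{\frac N{2s}}\,\big(\mu_1(\wt M)-2-5s^2\big)\Rightarrow\mathcal N(0,1),\qquad s:=\Big(\frac{\nu_f\sqrt\pi}{8\sqrt{\kappa_f}}\,\frac NL\Big)^{2/5}.
\end{equation}
\end{itemize}
\end{thm}

In the Gaussian case $s\gg N^{-1/3}$, so the fluctuation is much larger than $N^{-2/3}$. Hence no change of centering extends the Tracy--Widom limit to this range.

\begin{thm}\label{thm:limit}
Let $\wt M$ be a transformed spike with $f$ satisfying Assumption \ref{ass:f}.
\begin{itemize}
\item If $\alpha>3/2$, then $\mu_1(\wt M)\to2$ in probability.
\item If $1<\alpha<3/2$ and $k\ge3$ is an integer with $(k-1)(\alpha-1)<1$, then for every $\epsilon>0$, $\P\big(\mu_1(\wt M)\ge k/\sqrt{k-1}-\epsilon\big)\to1$.
\end{itemize}
\end{thm}

\begin{rem}
We do not determine the fluctuations for $\alpha\le5/3$ or for $\alpha=11/6$. For $\alpha<3/2$ we prove only a lower bound.
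\end{rem}

\section{Outline of the Proof - Local Law}\label{sec:local}

From here through Appendix \ref{app:tw} we assume $\alpha>3/2$. Set
\[
\rho=\max(N/L,N^{-9/10}),
\]
so that $\rho\le N^{-1/2-c}$. Let $b=\min(10^{-3},(\alpha-5/3)/4)$ in the Gaussian case, and $b=10^{-3}$ otherwise. We fix $\delta>0$ sufficiently small in terms of $\alpha$ and $b$. We write $\gamma=\mathcal N(0,1)$, $\gamma'=\mathcal N(0,1/2)$ and $k(x,y)=f(Lxy)$.

\subsection{Resonances}

Choose $P=N^{o(1)}$ with $P\ge\log N$ so that the Fourier coefficients of $f$ and $f^2$ with $|p|>P$ have negligible absolute sum. Let $\mathcal Y=\{y:2P^2/L<|y|\le P\}$. We call $y,y'$ \emph{resonant} if $|py+qy'|\le P/L$ for some integers $0<|p|,|q|\le P$. The correlation of two rows is
\begin{equation}\label{eq:c}
c(y,y')=\int k(x,y)k(x,y')\,\gamma(\dd x)=\sum_{p,q}\hat f(p)\hat f(q)e^{-L^2(py+qy')^2/2}.
\end{equation}
It is negligible for non-resonant points, and $c(y,y)-1$ is negligible on $\mathcal Y$.

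For resonant points of $\mathcal Y$ the ratio $p/q$ is unique, since two different ratios force $|y|\le2P^2/L$. Taking $p>0$ and $q$ coprime, we call $(p,q)$ the \emph{type} and $\tau=L(py+qy')$ the \emph{offset} of the pair. Up to a negligible error, the correlation of a resonant pair $a$ is $c_a=\sum_j\hat f(jp)\hat f(jq)e^{-j^2\tau^2/2}$. Set
\[
\xi_a=\frac{1-|c_a|}{1+|c_a|}.
\]
A pair is a \emph{twin} if its type is $(1,-1)$, or if its type is $(1,1)$ and $\nu_f=2$. In the second case we replace $y'$ by $-y'$, which does not change the spectrum. For a twin,
\begin{equation}\label{eq:xi}
c_a=\sum_j|\hat f(j)|^2e^{-j^2\tau^2/2},\qquad\xi_a=\frac{\kappa_f\tau^2}4+O(\tau^4),\qquad\xi_a\ge c\min(\tau^2,1).
\end{equation}
A twin is \emph{close} if $|\tau|\le N^{-b}$. A sample point that is resonant with no other sample point is a \emph{single}. Singles and pairs are called \emph{units}. The \emph{free law} of a single is $\gamma$, and that of a pair is $\gamma\otimes\gamma$ conditioned on $py+qy'=\tau/L$.

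\begin{lem}\label{lem:res}
\begin{enumerate}
\item[(i)] If $a$ is not a twin, then $\xi_a\ge c$.
\item[(ii)] With probability $1-o(1)$, all $y_i$ lie in $\mathcal Y$, each is resonant with at most one other, and there are at most $P^4N\rho$ pairs.
\item[(iii)] Condition on this event and on the list $\mathcal G$ of the paired indices, their types and their offsets. Reveal the units in a fixed order. The law of the next unit is supported on the positions in $\mathcal Y$ that are not resonant with a revealed point. This set has free measure $1-\caO(\rho)$, and on it the density with respect to the free law is $1+\caO(\rho)$.
\end{enumerate}
\end{lem}

We work conditionally on $\mathcal G$ unless stated otherwise. We relabel the singles as $y_1,\dots,y_{N_0}$, keeping their order. Note that $N_0/N=1-\caO(\rho)$.

\subsection{Estimates for One Row}

When $n$ singles have been revealed, let $v_y=N^{-1/2}(k(y,y_j))_{j\le n}$. Let $\Omega_n$ be the event that the following hold for $n$ and for all smaller values.
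\begin{enumerate}
\item[(R1)] For all vectors $u$ and Borel sets $B$, $N\int_B|u^Tv_x|^2\gamma(\dd x)\le P^7(\gamma(B)+\rho)\|u\|^2$.
\item[(R2)] Suppose that $u$ is real, $\|u\|_\infty\le1$, and $|u^Tv_x|\le1$ outside a set $B$ with $\gamma(B)\le N^{-1/4}$. Then, for $\gamma_*\in\{\gamma,\gamma'\}$,
\[
\int_{B^c}(u^Tv_x)^2\dd\gamma_*=\frac{\|u\|^2}N+O(N^{-1/5}),\qquad\int_{B^c}(u^Tv_x)^4\dd\gamma_*=\frac{3\|u\|^4}{N^2}+O(N^{-1/5}).
\]
\item[(R3)] Let $\chi_\tau(y)=\sum_p|\hat f(p)|^2\cos(p\tau y)$. For all $y,y'\in\mathcal Y$ and $|\tau|\le1$,
\[
\Big|v_y^Tv_{y'}-\frac nNc(y,y')\Big|\le\frac P{\sqrt N},\qquad\Big|\frac1N\sum_{j\le n}\Big(\chi_\tau(y_j)-\int\chi_\tau\dd\gamma\Big)\Big|\le\frac{P^4\tau^2}{\sqrt N}.
\]
\end{enumerate}

\begin{prop}\label{prop:row}
Unconditionally, $\Omega_{N_0}$ has probability $1-o(1)$.
\end{prop}

The point is that (R1) and (R2) hold for all $u$ at once. We may therefore apply them to vectors computed from the resolvent.

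\subsection{The Flow and the Local Law}

Starting from the empty matrix, we build $H_1,H_2,\dots$ by three kinds of steps.
\begin{itemize}
\item A \emph{single step} reveals $y_n$ and appends the corresponding row and column of $\wt M$.
\item A \emph{Gaussian step} appends a row and column of independent centered Gaussian entries, of variance $1/N$ off the diagonal and $2/N$ on it.
\item A \emph{twin step} reveals a close twin $a=(y,y')$ and adds $(v_yv_y^T+v_{y'}v_{y'}^T)/E_a$ to the matrix. Here $E_a$ depends only on $\mathcal G$, and $|E_a-2|\le2\epsilon_a$ with $\epsilon_a=N^\delta\sqrt s\,(s+\xi_a)$.
\end{itemize}
A \emph{flow} has at most $N$ steps. It consists of $n_0\le N_0$ single steps, followed either by Gaussian steps or by twin steps. Twin steps are used only in the Gaussian case, with $n_0=N_0$, and when $\mathcal G$ satisfies
\begin{equation}\label{eq:sums}
\sum_a(s+\xi_a)^{-j}\le CNs^{3-j}\qquad(j=1,2,3),
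\end{equation}
where the sum is over all pairs.

Let $t_n=\dim(H_n)/N$. For a parameter $g$ with $\phi:=-\im g\ge0$, set $T_n=g$ and $\omega_n=1/N$ in single and Gaussian steps. In a twin step, set
\[
T_n=\Big(\frac{E_a}{1+c_a}-t_ng\Big)^{-1},\qquad\omega_n=\frac{t_n|T_n|^2}N .
\]
The characteristic and the associated quantities are
\[
z_n=\frac1g+\frac1N\sum_{l\le n}T_l,\qquad\sigma_n=\frac1{|g|^2}-\sum_{l\le n}\omega_l,\qquad G_n=(z_n-H_n)^{-1},\qquad\Psi_n=\frac1{\sqrt{N\sigma_n}}.
\]
Then $\eta_n:=\im z_n=\phi\sigma_n$, and $\dd z_n/\dd g=-\sigma_n$ for real $g$. We use the domain
\[
\mathcal S_n=\big\{g:\ \tfrac14\le|g|\le2,\ \phi>0,\ N\sigma_n\phi^2\ge N^{20\delta},\ \sigma_n\ge N^{1+20\delta}\rho^2\big\}.
\]
If the flow has twin steps, we also require $|g|\le1-s/2$ and $\re g\ge0$.

Let $\mathcal V_n$ consist of the standard basis vectors $e_j$ and of the vectors $v_y$ for which $y\in\mathcal Y$ is not resonant with a revealed point. The vectors $v_y$ are extended by zeros on the Gaussian coordinates. In the next two propositions, the part of $\Omega_{n_0}$ on which the conclusion fails has negligible probability.

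\begin{prop}[Local law]\label{prop:local}
For all $n$, all $g\in\mathcal S_n$ and all $u,u'\in\mathcal V_n$,
\[
|u^T(G_n-g)u'|\le N^{2\delta}\Psi_n,\qquad\Big|\frac1N\Tr G_n-t_ng\Big|\le N^{5\delta}\Big(\frac1{N\eta_n}+\frac\rho{\sigma_n}\Big).
\]
\end{prop}

\begin{prop}[Location of the edge]\label{prop:edge}
Set $\phi_0=\min(N^{-1/3},N^{-1-30\delta}/\rho)$. Let $g\in[1/2,3/2]$ be real, with $g\le1-2s/3$ if the flow has twin steps. Suppose that $N\sigma_n\phi_0^2\ge N^{300\delta}$. Then $z_n-\mu_1(H_n)\ge c\phi_0\sigma_n$, and for all $u,u'\in\mathcal V_n$,
\[
u^T(G_n-g)u'\lesssim N^{11\delta}\Psi_n,\qquad\|G_nu\|^2\lesssim\frac1{\sigma_n},\qquad\frac1N\Tr G_n^2=\frac{t_n+o(1)}{\sigma_n}.
\]
If moreover $t_n\ge1/2$ and $\sigma_n$ is below a small constant, then $z_n-\mu_1(H_n)\lesssim\sigma_n^2$.
\end{prop}

Pairs that are not inserted by the flow are handled by the following observation.

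\begin{lem}\label{lem:add}
Let $H$ be an $N_0\times N_0$ matrix and $E>\mu_1(H)$. Let the columns of $U$ be the vectors $v_y$ of the points in some set of pairs. Suppose that for these points
\[
v_y^T(E-H)^{-1}v_{y'}=g\,c(y,y')+O(\epsilon),\qquad 0<g\le1,\qquad\epsilon\ge N^{-1/2},\qquad\epsilon\sum_a\frac1{1-g|c_a|}\to0 .
\]
Then, for any symmetric $R$ with entries $O(\epsilon)$,
\[
2+R-U^T(E-H)^{-1}U\succeq\tfrac12\diag(1-g|c_a|).
\]
\end{lem}

\begin{proof}
Up to entries $O(\epsilon)$, the left side is block diagonal. The block of $a$ has smallest eigenvalue $2-g-g|c_a|\ge1-g|c_a|$. After conjugation by $\diag(1-g|c_a|)^{-1/2}$, the error has Hilbert--Schmidt norm $o(1)$.
\end{proof}

\section{Outline of the Proof - Gaussian Case}\label{sec:gauss}

Let $5/3<\alpha<11/6$. Then $\rho=N/L\asymp s^{5/2}$ and $N^{-1/3+c}\le s\le N^{-4/15}$. Define
\[
\Sigma_j=\frac1N\sum_{a\text{ close twin}}(s+\xi_a)^{-j}.
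\]
After all twin steps, the characteristic at $g=1-u$ is approximately $2+u^2+4s^{5/2}u^{-1/2}$. Its minimum is $2+5s^2$, attained at $u=s$. The next two statements are unconditional.

\begin{prop}\label{prop:approx}
With probability $1-o(1)$, $\mu_1(\wt M)=2+s^2+\Sigma_1+O(N^{-2/3+C\delta})$.
\end{prop}

\begin{prop}\label{prop:clt}
We have $\sqrt{N/(2s)}\,(\Sigma_1-4s^2)\Rightarrow\mathcal N(0,1)$. With probability $1-o(1)$, \eqref{eq:sums} holds and $\Sigma_2=2s+O(s^2+N^\delta(Ns)^{-1/2})$.
\end{prop}

For small $\delta$ we have $N^{-2/3+C\delta}\ll\sqrt{s/N}$. These propositions therefore prove the Gaussian case of Theorem \ref{thm:main}.

\section{Outline of the Proof - Tracy--Widom Case}\label{sec:tw}

Let $\alpha>11/6$, so that $\rho\le N^{-5/6-c}$. Let $H^{(n)}$ be the $N_0\times N_0$ matrix produced by $n$ single steps followed by Gaussian steps. Set $\ell=N^{-2/3-\delta}$ and $n_1=N_0-\lfloor N^{2/3+C_1\delta}\rfloor$, where $C_1$ is a large absolute constant.

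\begin{prop}[Sticking]\label{prop:stick}
With probability $1-o(1)$, $0\le\mu_1(\wt M)-\mu_1(H^{(N_0)})\le\ell$.
\end{prop}

The estimate (R2) is too weak to replace all rows by Gaussian rows. It does allow us to replace the last $N_0-n_1$ of them, and these already erase the influence of the others.

\begin{prop}[Green function comparison]\label{prop:green}
For $E=2+O(N^{-2/3})$,
\[
\P\big(\mu_1(H^{(N_0)})\le E-\ell\big)\le\P\big(\mu_1(H^{(n_1)})\le E+\ell\big)+o(1),
\]
and the same holds with the two matrices exchanged.
\end{prop}

\begin{prop}\label{prop:couple}
There is a coupling under which $|\mu_1(H^{(n_1)})-\mu_1(H^{(0)})|\le\ell$ with probability $1-o(1)$.
\end{prop}

The matrix $\sqrt{N/N_0}\,H^{(0)}$ is a GOE matrix, and $N/N_0=1+o(N^{-2/3})$. Hence $N^{2/3}(\mu_1(H^{(0)})-2)\Rightarrow TW_1$ by \cite{TW}. The three propositions then prove the Tracy--Widom case of Theorem \ref{thm:main}.

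\section{Conclusion and Future Works}\label{sec:concl}

A smooth periodic transformation of a rank-one Gaussian spike has Tracy--Widom fluctuations above the exponent $11/6$ and Gaussian fluctuations just below it. Outliers appear below the exponent $3/2$. Both transitions come from nearly equal coordinates of the spike.

At $L\asymp N^{11/6}$ we expect a critical BBP law with random parameters. We also expect Gaussian fluctuations down to $\alpha=3/2$, with a more precise centering. For the sawtooth function, which describes rounding errors, $\xi_a$ is of order $|\tau|$ rather than $\tau^2$. The heuristic in the introduction then predicts the exponent $5/3$ in place of $11/6$. None of these statements is proved here.

\appendix

\section{Proof of the Estimates for One Row}

\begin{proof}[Proof of Lemma \ref{lem:res}]
(i) Suppose, say, that $|p|>|q|$. The sum $\sum_j|\hat f(jp)\hat f(jq)|$ is at most $1$ by the Cauchy--Schwarz inequality, and it tends to $0$ as $|p|\to\infty$. Equality would require $\hat f$ to be supported on $p\mathbb Z$, with $|\hat f(jp)|=|\hat f(jq)|$ for all $j$. This fails when $jp$ is the lowest frequency of $f$. For type $(1,1)$ with $\nu_f=1$, the continuous function $|\sum_j\hat f(j)^2e^{-j^2\tau^2/2}|$ is less than $1$ for every $\tau$ and vanishes at infinity.

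(ii) A Gaussian point is resonant with a given point with probability $O(P^3/L)$. The claim follows from Markov's inequality, since $N^3P^6/L^2\to0$.

(iii) Given $\mathcal G$, the units have the product of their free laws, conditioned on lying in $\mathcal Y$ and on having no resonance between different units. Under a free law, each point is Gaussian with mean $O(P/L)$ and variance between $1/(2P^2)$ and $1$. So any configuration of the other units excludes a set of free measure $\caO(\rho)$.

At an allowed position, the density of the next unit is proportional to the probability that this position conflicts with no later unit. This probability is computed in the system from which the next unit has been removed. In that system each later unit has density at most $2$ with respect to its free law. A union bound shows that the probability is $1-\caO(\rho)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:row}]
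We work with the full i.i.d.\ sample. Properties (R1) and (R2) pass to the singles by restricting the support of $u$. Property (R3) follows from Hoeffding's inequality and a net of polynomial size, since deleting the pairs removes only $O(P^4N\rho)\le N^{1/2-c}$ terms.

Write $Vu(x)=\sum_ju_jk(x,y_j)$. Let $\mathcal K$ be the operator on $L^2(\gamma)$ with kernel $k$. By \eqref{eq:c} and Schur's test, $\|\mathcal K\|^2\le C/L$.

\emph{Proof of (R1).} Consider functions $\psi$ supported in $[-P,P]$ with $\|\psi\|_{L^1(\gamma)}\le1$, and fix a dyadic $\lambda\ge1/N$. Sample $\lceil\lambda^{-2}\log^2N\rceil$ signed atoms from $\psi\,\dd\gamma$ and round them to a grid of polynomial size. By Hoeffding's inequality, some outcome approximates $\mathcal K\psi$ within $\lambda/4$ uniformly on $[-P,P]$. The approximants $F$ form a deterministic family of size $\exp(C\lambda^{-2}\log^3N)$. By Chernoff's bound, with overwhelming probability each of them satisfies
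\[
\#\{j:|F(y_j)|>\lambda/2\}\le2N\gamma\{|y|\le P:|F(y)|>\lambda/2\}+C\lambda^{-2}\log^3N .
\]
If $F$ approximates $\mathcal K\psi$, the measure on the right is at most $C\|\psi\|_2^2/(L\lambda^2)$. Summing over $\lambda$ gives, for all $\psi$ at once,
\[
\sum_j|\mathcal K\psi(y_j)|^2\le C(1+\rho\|\psi\|_2^2)\log^4N .
\]
For a real unit vector $u$, let $B_t=\{|x|\le P:|Vu(x)|>t\}$ and $\psi=1_{B_t}\operatorname{sgn}(Vu)/\gamma(B_t)$. Then $t\le\sum_ju_j\mathcal K\psi(y_j)$. Hence
\begin{equation}\label{eq:large}
\gamma(B_t)\le C\rho\,t^{-2}\log^4N\qquad(t\ge\log^3N).
\end{equation}
Since $|Vu|\le C\sqrt N$, integrating this bound proves (R1).

\emph{Proof of (R2).} We rescale so that $\|u\|_\infty\le N^{-1/2}$. Let $[x]=x1(|x|\le\log^3N)$. For disjoint index sets $I_1,\dots,I_r$ with $r\in\{2,4\}$, we claim that
\begin{equation}\label{eq:dec}
\E\sup_u\Big|\int\prod_{i=1}^r[Vu_{I_i}]\,\dd\gamma_*\Big|\prec\sqrt\rho,
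\end{equation}
where $u_I$ is the restriction of $u$ to $I$.

By \eqref{eq:large}, removing the truncation from the first factor costs $\caO(\rho)$. The supremum over $u_{I_1}$ then equals $N^{-1/2}\sum_{j\in I_1}|\mathcal K\psi(y_j)|$. Here $\psi$ is the product of the other factors and $\dd\gamma_*/\dd\gamma$. It is bounded by a power of $\log N$, and it ranges over a class independent of $(y_j)_{j\in I_1}$. For each fixed $\psi$, the mean of this expression is $\caO(\sqrt{N/L})$. Symmetrization and the contraction principle for $x\mapsto|x|$ \cite{LT} bound the expected supremum by
\[
\caO(\sqrt\rho)+2\,\E\sup_\psi N^{-1/2}\sum_{j\in I_1}\varepsilon_j\mathcal K\psi(y_j),
\]
with independent random signs $\varepsilon_j$. Thus the first factor has become $N^{-1/2}V\varepsilon_{I_1}$. We truncate it again and repeat the argument for $I_2,\dots,I_r$. At the end no supremum remains, and the expectation vanishes by the symmetry of the signs. This proves \eqref{eq:dec}.

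Assign each index independently and uniformly to one of $I_1,\dots,I_r$. By Markov's inequality, with probability $1-o(1)$ the average of the supremum in \eqref{eq:dec} over these assignments is at most $N^{-1/5}$.

Now let $u$ and $B$ be as in (R2). Let $p_r$ and $e_r$ be the power sums and the elementary symmetric functions of the numbers $u_jk(x,y_j)$. The average of $\prod_iVu_{I_i}(x)$ over the assignments is $r!\,r^{-r}e_r$. For $x\notin B$ we have $|p_1|\le1$, so by Hoeffding's inequality the truncations act only on a negligible fraction of the assignments. Therefore $\int_{B^c}e_r\,\dd\gamma_*=O(N^{-1/5})$.

For singles, the functions $k(\cdot,y_j)^2-1$ are orthogonal up to negligible errors. So $p_2=\|u\|^2+O(N^{-1/2})$ in $L^2(\gamma_*)$. Also $p_3,p_4=O(N^{-1/2})$. Now (R2) follows from Newton's identities
\[
2e_2=p_1^2-p_2,\qquad24e_4=p_1^4-6p_1^2p_2+3p_2^2+8p_1p_3-6p_4 .\qedhere
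\]
\end{proof}

\section{Proof of the Local Law}

In this appendix, $\E_*$ is the expectation over the current step given the past. We often omit the index of the current step. We stop the flow when $\Omega_n$ first fails. Set
\[
D_n(u,u')=u^T(G_n-g)u',\qquad\caE_n=\frac1N\Tr G_n-t_ng,\qquad\Lambda_n=N^{\delta(1+n/N)}\Psi_n .
\]
We use Freedman's inequality in the following form. A martingale whose increments are at most $R$, and whose predictable variance is at most $R^2$, is $\caO(R)$. The same holds in operator norm for symmetric matrices of polynomial size \cite{Tropp}.

We also use an elementary derivative bound. Suppose that $\varphi$ is analytic and bounded by $N^C$ on $\{|x|\le2r\}$, and that $|\varphi|\le\Lambda$ on $[0,r]$, where $\Lambda\ge N^{-C}$. Then
\begin{equation}\label{eq:markov}
\varphi'(0)\prec\Lambda/r .
\end{equation}
Indeed, approximate $\varphi$ by its Taylor polynomial of degree $d=O(\log N)$. Then apply Markov's inequality $\|p'\|_\infty\le2d^2\|p\|_\infty/r$ for polynomials on $[0,r]$.

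\subsection{One Step of the Flow}

For $g\in\mathcal S_n$, the definitions give
\begin{equation}\label{eq:basic}
|T|\lesssim\frac1\phi,\qquad\Psi\le N^{-10\delta}\phi,\qquad\frac1{N\eta}+\frac\rho\sigma\le2N^{-10\delta}\Psi,\qquad\frac{|T|}{N\eta}+\frac\omega\sigma\lesssim N^{-20\delta}.
\end{equation}
Also $\omega\asymp|T|^2/N$ and $\sum_{l\le n}\omega_l\sigma_l^{-1-a}\lesssim\sigma_n^{-a}$ for fixed $a>0$. In a twin step, $|T|\lesssim(s+\tau^2)^{-1}$. In other steps we set $\tau=0$. Define $\vartheta=|T|\rho+1(\text{twin step})$. By \eqref{eq:sums},
\begin{equation}\label{eq:theta}
|T|(\rho+\tau^2)\lesssim\vartheta,\qquad\sum_l\vartheta_l\prec N\rho .
\end{equation}

In a single or Gaussian step, let $h$ be the new column, let $h_0$ be the new diagonal entry, and let $\iota=1$. In a twin step, let $h=(v_y+v_{y'})/\sqrt{2(1+c_a)}$ and $h_0=\iota=0$. Under the free law of a twin, the midpoint has law $\gamma'$. We compute the covariance of $h$ under the free law as in \eqref{eq:c}, and then apply Lemma \ref{lem:res}(iii) and (R1). This gives, in operator norm,
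\begin{equation}\label{eq:cov}
N\E_*hh^T=\diag\Big(\frac{1+\chi_\tau(y_j)}{1+\int\chi_\tau\dd\gamma}\Big)+\caO(\rho)=I+\caO(\rho+\tau^2).
\end{equation}
Also $\E_*h_0=O(1/N)$, because $\int f(Lx^2)\dd\gamma=O(L^{-1/2})$.

Let $\hat G=(z_n-H_{n-1})^{-1}$ and
\[
Z=h_0+h^T\hat Gh-t_ng,\qquad S=\frac1T-Z,\qquad r=\frac1N\Tr\hat G^2,\qquad Z'=h^T\hat G^2h-r .
\]
In a single or Gaussian step, $S$ is the Schur complement of the new entry, and
\begin{equation}\label{eq:schur}
G_n=(\hat G\oplus0)+S^{-1}(\hat Gh,1)(\hat Gh,1)^T .
\end{equation}
In a twin step, Woodbury's formula involves a $2\times2$ matrix in the directions $h$ and $v_y-v_{y'}$. Under the induction hypotheses below, its diagonal entries are $S$ and a number of modulus $\asymp1$. Its off-diagonal entry is $O(\Lambda)=o(1/|T|)$. Hence
\begin{equation}\label{eq:wood}
G_n=\hat G+S^{-1}\hat Ghh^T\hat G+\hat G\,(v_y,v_{y'})\,O(1)\,(v_y,v_{y'})^T\hat G .
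\end{equation}

In a Gaussian step, $N\E_*hh^T=I$ exactly. Gaussian concentration gives $w^Th\prec\|w\|/\sqrt N$ and $h^TAh-N^{-1}\Tr A\prec\|A\|_{\rm HS}/N$. These bounds imply every one-step estimate used below, so we give the details for the other two kinds of steps.

We first treat the trace. The next lemma will also be used for real $g$, with $\eta=\phi_0\sigma$.

\begin{lem}\label{lem:trace}
Let $\lambda\ge1$ and $\lambda'>0$. Suppose that in every step up to a stopping time we have $\|\hat G\||T|/N=o(1)$ and $|T|\lambda\Psi\le N^{-\delta}$. Suppose that $u^T(\hat G-g)u'\lesssim\lambda\Psi$ and $\|\hat Gu\|^2\lesssim1/\sigma$ for $u,u'\in\mathcal V_{n-1}$. Suppose finally that
\[
\frac{\Tr|\hat G|^2}N\le\frac{t+N^{-\delta}}\sigma,\qquad|Z'|+\frac{|T|\lambda\Psi}\sigma\prec\frac{\lambda'\Psi}\eta,\qquad\frac{\Tr|\hat G|^3}{N^2}\prec\frac{\lambda\lambda'\Psi^2}\eta .
\]
Then up to that time, $\caE_n\prec\lambda\lambda'/(N\eta_n)+\rho/\sigma_n$.
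\end{lem}

\begin{proof}
By (R3), $Z\prec\lambda\Psi$. We use $\hat G-G_{n-1}=-(T/N)\hat GG_{n-1}$ and expand $1/S$ in \eqref{eq:schur} or \eqref{eq:wood}. This gives
\[
\caE_n-\caE_{n-1}=\frac{TZ'+T^2(\iota+r)Z}N+\caO\Big(\frac{\omega\lambda\lambda'\Psi^2}\eta+\frac\vartheta{N\sigma}\Big).
\]
By \eqref{eq:cov} and (R3), $T\E_*Z'\prec\vartheta/\sigma$ and
\begin{equation}\label{eq:EZ}
\E_*Z=\caE_{n-1}+\caO\big(|T|\Psi^2+\rho\sigma^{-1/2}+\tau^2\lambda\Psi\big).
\end{equation}
The martingale increments are $\caO(|T|\lambda'\Psi/(N\eta))$. Their sum is $\caO(\lambda'/(N\eta_n))$. With \eqref{eq:theta}, we obtain
\[
\caE_n=\sum_{l\le n}\beta_l\caE_{l-1}+\caO\Big(\frac{\lambda\lambda'}{N\eta_n}+\frac\rho{\sigma_n}\Big),\qquad\beta=\frac{T^2(\iota+r)}N .
\]
When $\iota=1$ we have $\sigma+t=|g|^{-2}$. So in every kind of step, $|\beta|\le(1+CN^{-\delta})\omega/\sigma$. It follows that $\prod_{l<j\le n}(1+|\beta_j|)\lesssim\sigma_l/\sigma_n$. The error term above is proportional to $1/\sigma_n$, so Gronwall's inequality loses only a factor $\log N$.
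\end{proof}

\subsection{Proof of Proposition \ref{prop:local}}\label{app:entries}

We stop the flow at the first $n$ at which $|D_n(u,u')|\le\Lambda_n$ or the asserted bound on $\caE_n$ fails, for some $g\in\mathcal S_n$ and $u,u'\in\mathcal V_n$. We show that strictly better bounds hold up to and including this time.

By \eqref{eq:basic}, the bounds for $G_{n-1}$ pass to $\hat G$. Ward's identity $|\hat G|^2=-\im\hat G/\eta$ and (R3) give
\begin{equation}\label{eq:ward}
\|\hat Gu\|^2\lesssim\frac1\sigma,\qquad\frac1N\Tr|\hat G|^2\le\frac{t+N^{-\delta}}\sigma,\qquad Z\lesssim\Lambda,\qquad|T|\Lambda\lesssim N^{-8\delta}.
\end{equation}
By \eqref{eq:EZ}, we also have $\E_*Z=o(\Lambda)$.

\emph{Step 1: the trace.} On $\mathcal S_n$, the gradient of $\sigma_n$ is bounded by \eqref{eq:sums}. Moreover $|\dd z_n/\dd g|\ge c(\sigma+\phi)$. The bound by $\sigma$ is the triangle inequality. The bound by $\phi$ is clear for $t_n-g^{-2}$. The twin terms have imaginary part of the same sign, and they are $\caO(\rho)$ when $\re g\le1/8$.

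Each $g\in\mathcal S_n$ is an endpoint of an arc in $\mathcal S_n$, centered at the origin, of length $c\min(\sigma,\phi)$. To see this, rotate $g$ toward the imaginary axis, which decreases neither $\sigma$ nor $\phi$. Near that axis one can rotate away from it instead. Along the arc, $h^T\hat Gh-N^{-1}\Tr\hat G=O(\Lambda)$. Applying \eqref{eq:markov} in the angular variable gives $Z'\prec\Lambda/\eta$. Lemma \ref{lem:trace} with $\lambda=\lambda'=N^{2\delta}$ now improves the bound on $\caE_n$.

\emph{Step 2: increments of the entries.} For $u,u'\in\mathcal V_{n-1}$ put $w=\hat Gu$ and $X=w^Th$, and define $w',X'$ likewise. Let $u_0,u_0'=O(N^{-1/2})$ be the coordinates that $u,u'$ gain in this step. They vanish unless the step is a single step and the vector is some $v_y$. If $u,u'$ remain in $\mathcal V_n$, then $X,X'\lesssim\Lambda$ and
\begin{align}
D_n-D_{n-1}&=T\Big(XX'-\frac{w^Tw'}N+u_0X'+u_0'X\Big)+T^2Z(u_0+X)(u_0'+X')\label{eq:inc}\\
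&\quad+O\Big(|T|^3\Lambda^4+\frac\omega{N\sigma\eta}+\vartheta\Lambda^2\Big).\nonumber
\end{align}
From now on, $X$ and $X'$ are truncated continuously at modulus $C\Lambda$. For $u=v_y$ the truncation acts only if the new unit is resonant with $y$. This has probability $\caO(1/L)$, and then $u$ leaves $\mathcal V_n$.

By \eqref{eq:cov} and (R1), the first term of \eqref{eq:inc} has conditional mean $\caO(\vartheta\Lambda^2)$. For the products $u_0X'$ we use here that $c(y,y_j)$ is negligible for all revealed $y_j$. By \eqref{eq:basic}, \eqref{eq:theta} and \eqref{eq:ward}, these means and the error terms in \eqref{eq:inc} sum to $o(\Lambda_n)$.

For $u=v_y$, we have $\|w\|_\infty\lesssim\Lambda$, and $w^Tv_x\lesssim\Lambda$ for $x$ outside a set of measure $\caO(\rho)$. We apply (R2) and polarization to the real and imaginary parts of $w/(C\Lambda)$. In a twin step we first replace $h$ by the vector of one member of the twin, which changes $X$ by $\caO(N^{-b}\Lambda)$ in $L^2$. We conclude the following.
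\begin{quote}
(W) The mixed moments of order $j\in\{2,4\}$ of these variables $X$ and their conjugates agree with those for $h\sim\mathcal N(0,I/N)$, up to $O(N^{-b/2}\Lambda^j)=o(\Psi^j)$.
\end{quote}
In particular $\E_*|X|^4\lesssim\Psi^4$. This bound also holds for $u=e_j$, after we split off the $j$-th coordinate of $w$.

The martingale part of \eqref{eq:inc} therefore has increments $O(|T|\Lambda^2)\le\Psi$. Its conditional variances are $O(|T|^2\Psi^4)=O(\omega\Psi^2/\sigma)$. So it is $\caO(\Psi_n)$. Thanks to the truncation, the martingale and its variance are Lipschitz in $(g,y,y')$ with polynomial constants. A net makes the bound uniform in these parameters.

It remains to bound the mean of the second term of \eqref{eq:inc}. The parts containing $u_0$ or $u_0'$ contribute at most $C\sum_l\Lambda_l/(N\sqrt{\sigma_l})$. We have $\Lambda_l\le N^{-\delta(n-l)/N}\Lambda_n$ and $\sigma_l\ge\sigma_n+c(n-l)/N$. So this sum is $O(\Lambda_n/\sqrt{\delta\log N})$. If $u$ and $u'$ are both defined from time $n'$ on, we obtain
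\begin{equation}\label{eq:left}
|D_n(u,u')|\le|D_{n'}(u,u')|+\sum_{n'<l\le n}|T_l|^2\,|\E_*Z_lX_lX_l'|+o(\Lambda_n).
\end{equation}
For the vectors $v_y$ we take $n'=0$ and $D_0=0$. The bound $Z\lesssim\Lambda$ only shows that the sum is $O(\Lambda_n)$, which is not enough.

\emph{Step 3: most entries are small.} Let $Q=\lceil\log N\rceil$. Call couples $(u_i,u_i')$, $i\le Q$, of vectors $v_y\in\mathcal V_n$ \emph{separated} if points belonging to different couples are not resonant. In any step $l\le n$, set $U_i=X_iX_i'-w_i^Tw_i'/N$. For $i\ne j$, Ward's identity and (R3) give
\[
|w_i^T\bar w_j|\lesssim\Lambda/\eta\lesssim N^{-8\delta}/\sigma,
\]
and likewise with primes. By (W), $\E_*|U_i|^2\lesssim\Psi^4$ and $\E_*U_i\bar U_j=o(\Psi^4)$. For suitable unimodular numbers $\zeta_i$,
\[
\frac1Q\sum_i|\E_*ZU_i|\le\frac{C\Lambda}Q\Big(\E_*\Big|\sum_i\zeta_iU_i\Big|^2\Big)^{1/2}=o(\Lambda\Psi^2).
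\]
Since $\E_*Z=o(\Lambda)$, the same bound holds with $X_iX_i'$ in place of $U_i$. By \eqref{eq:left}, every separated family satisfies $Q^{-1}\sum_i|D_n(u_i,u_i')|\le\varepsilon_N\Lambda_n$, for a deterministic sequence $\varepsilon_N\to0$.

A maximal separated family of couples with $|D_n|>\varepsilon_N\Lambda_n$ thus has fewer than $Q$ members. The next unit is resonant with one of their points with probability $\caO(1/L)$. Otherwise, by maximality, its own entries are at most $\varepsilon_N\Lambda_n$. Therefore $\E_*|Z|^2=o(\Lambda^2)$ in every step.

\emph{Step 4: all entries are small.} H\"older's inequality now gives $\E_*|ZXX'|=o(\Lambda\Psi^2)$ for all $u,u'$. So the sum in \eqref{eq:left} is $o(\Lambda_n)$. This proves $D_n(v_y,v_{y'})=o(\Lambda_n)$.

When $e_j$ is created, \eqref{eq:schur} gives $D_j(e_j,u)\lesssim|X|+N^{-1/2}$ and $D_j(e_j,e_j)\lesssim|Z|$. The bound just proved therefore controls the initial values of $D(e_j,v_y)$ and $D(e_j,e_j)$. By \eqref{eq:left}, these entries remain $o(\Lambda_n)$. They in turn control the initial values of $D(e_j,e_i)$, which then also remain $o(\Lambda_n)$. Hence the flow is not stopped, and the proposition follows. \qed

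\subsection{Proof of Proposition \ref{prop:edge}}

Set $\eta=\phi_0\sigma$ and $g_j=g-j\phi_0$ for $j=0,1,2$. At all times up to $n$ we have
\[
\Psi\le N^{-150\delta}\phi_0,\qquad\phi_0\le N^{-300\delta}\sigma,\qquad|T|\phi_0\le N^{-30\delta}.
\]
We prove by induction on the time $l$ that $z_l(g)>\mu_1(H_l)$ and $|\caE_l(g_j)|\le1/(N\eta_l)$ for $j=0,1,2$.

Assume this at some time, and let $x_i=z(g)-\mu_i>0$. The points $z(g_j)$ have spacing $(1+o(1))\eta$. As a function of $z$, the quantity $tg$ has first derivative $-t/\sigma$ and second derivative $O(\sigma^{-3})$. The second divided difference of the trace therefore gives
\[
\sum_i\frac1{x_i(x_i+\eta)^2}\lesssim\frac N{\sigma^3}+\frac1{\eta^3}\lesssim\frac1{\eta^3}.
\]
Hence $x_1\ge c\eta$ and $\Tr G^3\lesssim\eta^{-3}$. The first divided difference then gives $N^{-1}\Tr G^2=(t+O(N^{-300\delta}))/\sigma$.

Let $\phi=N^{11\delta}\Psi\ll\phi_0$. For real $g'$ with $|g'-g|\le CN^{30\delta}\phi_0$, the point $g'-\ii\phi$ lies in $\mathcal S_l$. Its resolvent $G'$ satisfies $\|G'u\|^2\lesssim1/\sigma$, and $|z(g'-\ii\phi)-z(g')|\lesssim\phi\sigma\ll\eta$. For $g'\le g$, the resolvent identity therefore gives
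\[
\|G(g')u\|^2\lesssim1/\sigma,\qquad u^T(G(g')-g')u'\lesssim N^{11\delta}\Psi .
\]
In the next step, $S$ and the $2\times2$ matrix behind \eqref{eq:wood} are thus positive. So $z_{l+1}(g)>\mu_1(H_{l+1})$.

To bound $Z'$, let $\psi_i$ be the eigenvectors of $H_l$ and write
\[
h^T(z-H_l)^{-1}h-\frac1N\Tr(z-H_l)^{-1}=\sum_i\frac{(\psi_i^Th)^2-1/N}{z-\mu_i}.
\]
Put $d=N^{30\delta}\eta$. If $x_i\le d$, then $\mu_i=z(g')$ for some $g'$ as above. Hence
\[
(\psi_i^Th)^2\lesssim(\phi\sigma)^2\|G'h\|^2\lesssim N^{22\delta}/N .
\]
Since $\Tr G^3\lesssim\eta^{-3}$, for $z\ge z(g)$ these terms sum to $O(N^{82\delta}/(N\eta))\le\Psi$. Their derivatives sum to $O(N^{52\delta}/(N\eta^2))\lesssim N^{-98\delta}\Psi/\eta$.

The sum of the remaining terms is analytic within distance $d/2$ of $z(g)$. It is $O(N^{11\delta}\Psi)$ on $[z(g),z(g)+d/2]$. By \eqref{eq:markov}, its derivative at the points $z_{l+1}(g_j)$ is $\caO(N^{11\delta}\Psi/d)$. Thus $Z'\prec N^{-19\delta}\Psi/\eta$.

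Lemma \ref{lem:trace} now applies with $\lambda=N^{11\delta}$ and $\lambda'=N^{-19\delta}$. Since $\rho/\sigma\le N^{-30\delta}/(N\eta)$, it gives $\caE(g_j)\prec N^{-8\delta}/(N\eta)$. This closes the induction.

For the last assertion, choose $g'<g$ with $\sigma_n(g')=2\sigma_n(g)$. Then $z_n(g')-z_n(g)\lesssim\sigma_n^2$, while $\Tr G_n^2$ is asymptotically halved. This is possible only if $x_1\lesssim\sigma_n^2$. \qed

\section{Proof of Main Results - Gaussian Case}

\begin{proof}[Proof of Proposition \ref{prop:clt}]
We work with the i.i.d.\ sample. With probability $1-o(1)$, $\Sigma_j$ equals the corresponding sum over all index pairs with $L|y_i-y_l|\le N^{-b}$, together with those with $L|y_i+y_l|\le N^{-b}$ if $\nu_f=2$. We use this version of $\Sigma_j$.

The offsets have intensity $(1+O(1/N))\,\nu_fN^2\dd\tau/(4\sqrt\pi L)$. Moreover
\[
\int_\R\frac{\dd\tau}{s+\kappa_f\tau^2/4}=\frac{2\pi}{\sqrt{\kappa_fs}} .
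\]
By \eqref{eq:xi} and the definition of $s$,
\[
\E\Sigma_1=4s^2+O(N^b\rho),\qquad\E\Sigma_2=2s+O(s^2),\qquad\E\Sigma_3\lesssim1 .
\]
A joint cumulant of $r$ summands vanishes unless their index pairs form a connected multigraph. Integrating along a spanning tree, we find that the graphs with $v$ vertices contribute $O(N^v(\sqrt s/L)^{v-1}(Ns^j)^{-r})$ to the $r$-th cumulant of $\Sigma_j$. The case $v=2$ dominates, so this cumulant is $O(Ns^3(Ns^j)^{-r})$. Likewise,
\[
\operatorname{Var}\Sigma_1=(1+o(1))\frac{\E\Sigma_2}N=(1+o(1))\frac{2s}N .
\]
Since $Ns^3\to\infty$, the normalized cumulants of order at least $3$ tend to zero. Since $N^b\rho\ll\sqrt{s/N}$, the central limit theorem follows.

Chebyshev's inequality gives the claim on $\Sigma_2$, and it gives \eqref{eq:sums} for the close twins. The other pairs contribute $\caO(N^{1+6b}\rho)\ll Ns^2$ to \eqref{eq:sums}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:approx}]
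Fix $\mathcal G$ with the properties in Proposition \ref{prop:clt}. Separating the singles from the pairs, write
\[
\wt M=\begin{pmatrix}H_{N_0}&U\\U^T&W\end{pmatrix}.
\]

\emph{The block $W$.} Let $\Delta=\diag((s+\xi_a)^{-1/2})$, so that $\|\Delta\|^2\le1/s$ and $\Tr\Delta^2\lesssim Ns^2$. We claim that $\|\Delta W\Delta\|\prec\sqrt s$. The diagonal $2\times2$ blocks have norm $O(N^{-1/2}/s)\lesssim\sqrt s$.

For the other entries, reveal the pairs one at a time. Each pair adds two rows and two columns, of norm $O(\|\Delta\|(\Tr\Delta^2/N)^{1/2})=O(\sqrt s)$. By Lemma \ref{lem:res}(iii), each new entry of $W$ has conditional mean $\caO(\rho/\sqrt N)$. These means contribute $\caO(\rho\sqrt Ns^2)\ll\sqrt s$ in norm. Each new point has density $\caO(1)$ with respect to $\gamma$. By \eqref{eq:c}, the second moment matrix of a new row of $W$ therefore has norm $\caO(1/N)$. The predictable variance is thus $\caO(s)$, and the matrix Freedman inequality proves the claim. Consequently
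\begin{equation}\label{eq:W}
-\diag(\epsilon_a)\preceq W\preceq\diag(\epsilon_a).
\end{equation}

\emph{Two comparison matrices.} Let $H^+$ and $H^-$ be the matrices obtained after all twin steps, with $E_a=2-\epsilon_a$ and $E_a=2+2\epsilon_a$, respectively. For $g=1-u$ with $u\asymp s$, a twin step has $T=(1+O(N^\delta\sqrt s))/(u+\xi_a)$. At $u=s$, the final values of both flows are therefore
\[
z=2+s^2+\Sigma_1+O(N^{2\delta}\rho),\qquad\sigma=2s-\Sigma_2+O(N^{2\delta}s^{3/2})=O(N^{-1/3}).
\]
We have $\dd z/\dd u=\sigma$ and $\dd\sigma/\dd u\asymp1$. So for each flow we can choose $u=s+O(N^{-1/3+300\delta})$ with $\sigma=N^{-1/3+300\delta}$. Call the resulting points $z^\pm$. Here $\phi_0=N^{-1/3}$. By Proposition \ref{prop:edge}, all four numbers $z^\pm$ and $\mu_1(H^\pm)$ equal $2+s^2+\Sigma_1+O(N^{-2/3+C\delta})$.

\emph{Upper bound.} We show that $z^+-\wt M$ is positive definite. By \eqref{eq:W} and $z^+\ge2$, we may replace its lower right block by $\diag(2-\epsilon_a)$. Eliminating the close twins then turns $H_{N_0}$ into $H^+$, and $z^+>\mu_1(H^+)$.

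For the remaining pairs, apply Lemma \ref{lem:add} with $\epsilon=N^{-1/3}$. This is allowed by Proposition \ref{prop:edge} and (R3), since these pairs satisfy
\[
\sum_a(1-|c_a|)^{-1}\prec N^{1+2b}\rho\le N^{1/3-b}.
\]
They also satisfy $\epsilon_a=o(1-|c_a|)$. So the last Schur complement is positive definite, and $\mu_1(\wt M)<z^+$.

\emph{Lower bound.} Let $\mu_1(\wt M)<E\le z^+$. Then $E-2\le Cs^2\le\epsilon_a$, so $E-W\preceq\diag(2+2\epsilon_a)$. Restrict $E-\wt M$ to the singles and the close twins, and take the Schur complement. This shows that $E>\mu_1(H^-)$. Hence $\mu_1(\wt M)\ge\mu_1(H^-)$.
\end{proof}

\section{Proof of Main Results - Tracy--Widom Case}\label{app:tw}

Set $s_0=N^{-1/3+300\delta}$, $E_+=2+s_0^2$ and $\eta=N^{-2/3-1000\delta}$. Let $H$ be a matrix of size $N_0$ or $N_0-1$ produced by single and Gaussian steps, and let $A=(E_+-H)^{-1}$. By Proposition \ref{prop:edge},
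\[
2-Cs_0^2\le\mu_1(H)\le E_+-2\ell,\qquad\|Au\|^2\lesssim1/s_0,\qquad\Tr A^2\lesssim N/s_0 .
\]
Suppose that $|z-2|\le Cs_0^2$ and that $z$ is at distance at least $\eta$ from the spectrum. Then $|z-H|^{-1}\preceq N^{C\delta}A$. For $u,u'$ in the corresponding set $\mathcal V_n$, the resolvent identity gives
\begin{equation}\label{eq:micro}
u^T(z-H)^{-1}u'=u^Tu'+O(N^{-1/3+C\delta}),\qquad\frac1N\Tr|z-H|^{-1}\le N^{C\delta}.
\end{equation}

\begin{proof}[Proof of Proposition \ref{prop:stick}]
The lower bound is interlacing. With probability $1-o(1)$, no twin has $|\tau|\le1/(PN\rho)$. A first moment bound for the other pairs then gives, with probability $1-o(1)$,
\[
\sum_a(1-|c_a|)^{-1}\le P^5(N\rho)^2\le N^{1/3-c}.
\]
Let $E=\mu_1(H^{(N_0)})+\ell$. By \eqref{eq:micro} and (R3), Lemma \ref{lem:add} applies to all pairs with $g=1$, $\epsilon=N^{-1/3+C\delta}$ and $R=E-2-W$. Here $W$ is the block of $\wt M$ indexed by the pairs. Hence $E-\wt M$ is positive definite.
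\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:green}]
Define the smoothed counting function
\[
Y(H)=\frac1\pi\sum_i\big(\arg(E+\ii\eta-\mu_i)-\arg(E_++\ii\eta-\mu_i)\big).
\]
If $\mu_1\ge E+\ell$, then $Y\ge1-o(1)$. If $\mu_1\le E-\ell$, then $Y\lesssim\eta s_0^4\ell^{-1}\Tr A^2=o(1)$. It therefore suffices to compare the expectations of $\Phi_n=F(Y(H^{(n)}))$ for a fixed smooth cutoff function $F$.

We build all $H^{(n)}$ from one Gaussian matrix. The events $\Omega_n$ decrease, so the sum $\sum_{n_1<n\le N_0}1_{\Omega_{n-1}}(\Phi_n-\Phi_{n-1})$ is bounded. On $\Omega_{N_0}$ it equals $\Phi_{N_0}-\Phi_{n_1}$. It is thus enough to show that each summand has expectation $O(N^{-2/3-b/4})$.

The matrices $H^{(n)}$ and $H^{(n-1)}$ differ only in row and column $n$. Condition on their common minor $H$ and on $y_1,\dots,y_{n-1}$. The removed column is $h=(v_{y_n},h'')$ in one matrix and $h=(h',h'')$ in the other, with $h',h''$ Gaussian. Let $h_0$ be the diagonal entry, and put
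\[
Z(z)=h_0+h^T(z-H)^{-1}h-\frac1N\Tr(z-H)^{-1}.
\]
Inserting the row multiplies $\det(z-H)$ by $z-N^{-1}\Tr(z-H)^{-1}-Z(z)$. Let $z$ be $E+\ii\eta$ or $E_++\ii\eta$. By \eqref{eq:micro}, \eqref{eq:cov} and Gaussian concentration,
\[
z-\frac1N\Tr(z-H)^{-1}=1+o(1),\qquad Z(z)\prec N^{-1/3+C\delta},\qquad\E_*Z(z)\prec N^{C\delta}\rho .
\]
Expand $\Phi_n$ and $\Phi_{n-1}$ to second order in the real and imaginary parts of the two values of $Z$. The coefficients are bounded and the same for both. The first order terms and the remainders are $O(N^{-5/6+C\delta})$. It remains to compare the second moments.

Let $s_1=N^{-1/3+b}$, $s_2=N^{-1/3+3b}$ and $E_j=2+s_j^2$. Proposition \ref{prop:edge} at $E_1$ gives $Z(E_1)\prec N^{-1/3-b/2+C\delta}$. With eigenvectors $\psi_i$ of $H$,
\[
Z(z)-Z(E_1)=(E_1-z)\sum_i\frac{(\psi_i^Th)^2-1/N}{(z-\mu_i)(E_1-\mu_i)} .
\]
Now use Proposition \ref{prop:edge} at $E_2$. The eigenvalues below $2-s_2^2$ contribute $\caO(s_1^2/s_2)=\caO(N^{-1/3-b})$. There are $O(Ns_2^3)=O(N^{9b})$ other eigenvalues. Their eigenvectors satisfy $(\psi_i^Tu)^2\lesssim s_2^3=N^{-1+9b}$ for $u=e_j$ and for $u=v_y$ with any allowed value $y$ of $y_n$.

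By (R2) and polarization, the mixed second and fourth moments of these variables $\sqrt N\psi_i^Th$ agree for the two laws of $h$ up to $O(N^{-1/5+18b})$. Odd moments of $v_{y_n}$ do not enter, because $h''$ is independent and symmetric. The second moments of $Z$ therefore agree up to
\[
N^{-2/3+C\delta}\big(N^{-b/2}+N^{-1/5+36b}\big)\le N^{-2/3-b/4}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:couple}]
Let $t=(N_0-n_1)/N$ and $e=2\sqrt{n_1/N}$. Let $d_i$ and $d_i'$ be the ordered eigenvalues of the upper left $n_1\times n_1$ blocks of $H^{(n_1)}$ and $H^{(0)}$. The constants in this proof do not depend on $C_1$.

\emph{Rigidity.} We apply Proposition \ref{prop:edge} to $f$ and to $-f$. It shows that $|d_i|,|d_i'|\le e+Cs_0^2$. Let $\mathcal N(x)$ count the eigenvalues of either block above $x$, and let $\mathcal N_0(x)$ be its semicircle value. We claim that
\begin{equation}\label{eq:rig}
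|\mathcal N(x)-\mathcal N_0(x)|\le N^{C\delta}(1+N^{1/3}|e-x|).
\end{equation}
We may assume $|x|\le e$. Put $\kappa=e-x+N^{-2/3+700\delta}$. Integrate the trace bound of Proposition \ref{prop:local} over three sides of a rectangle. Its top is at height $\min(\kappa,1)$. Its vertical sides are at $x$ and $e+\min(\kappa,1)$, and they descend to the boundary of $z_{n_1}(\mathcal S_{n_1})$. On this contour $\phi^2\lesssim\kappa$. So the integral of $N|\caE_{n_1}|$ is $\caO(N^{5\delta}(1+N\rho\sqrt\kappa))$.

At an endpoint $x'+\ii\eta'$ we use Pleijel's inequality
\[
\Big|\pi1(d>x')-\arg(x'+\ii\eta'-d)+\re\frac{\eta'}{x'+\ii\eta'-d}\Big|\lesssim\frac{\eta'^2}{|x'+\ii\eta'-d|^2}.
\]
It shows that each endpoint adds an error $O(N\sigma\phi^2)\lesssim N^{20\delta}(1+N^2\rho^2\kappa)$. Since $\rho\le N^{-5/6}$, this proves \eqref{eq:rig}.

\emph{Convexity.} By rotational invariance of the Gaussian rows, we may take both blocks diagonal and attach the same Gaussian rows to them. The largest eigenvalue is a convex function of the diagonal. If $\psi$ is the top eigenvector of the first matrix, then
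\begin{equation}\label{eq:convex}
\mu_1(H^{(n_1)})-\mu_1(H^{(0)})\le\sum_{i\le n_1}\psi(i)^2|d_i-d_i'| .
\end{equation}

To bound $\psi(i)$, take $g=1-s_0-\ii s_0$. We follow $Q_n=|\im(G_n)_{ii}|=\eta_n\|G_ne_i\|^2$ through the Gaussian steps. Here the increment of $(G_n)_{ii}$ is $X^2/S-(g/N)(\hat GG_{n-1})_{ii}$, with $X=e_i^T\hat Gh$. Its martingale part is $\caO(Q/(N\eta_n))$. Its mean is $\caO(Q\Psi/(N\eta_n))$, because $Z\prec\Psi$ by Proposition \ref{prop:local}. As long as $Q_n\le2Q_{n_1}$, the total change is $\caO(Q_{n_1}\Psi_n/s_0)=o(Q_{n_1})$. Hence $Q_{N_0}\le2Q_{n_1}$.

We have $z_{n_1}-e=(1/4+o(1))t^2$, $\eta_{n_1}/\eta_{N_0}\asymp t/s_0$ and $|z_{N_0}-\mu_1|\lesssim s_0^2$. Therefore
\[
\psi(i)^2\lesssim s_0^4\|G_{N_0}e_i\|^2\lesssim\frac{s_0^3\,t}{(e+t^2-d_i)^2}.
\]
For large $C_1$, \eqref{eq:rig} shows that $e+t^2-d_i\asymp e+t^2-d_i'$. So the right side of \eqref{eq:convex} is at most
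\[
N^{C\delta}\,\frac tN\int_0^5\frac{1+N^{1/3}\kappa}{(t^2+\kappa)^2}\,\dd\kappa\le N^{C\delta}\Big(\frac1{Nt}+tN^{-2/3}\Big).
\]
Since $t\asymp N^{-1/3+C_1\delta}$, this is at most $\ell$ when $C_1$ is large and $\delta$ is small. The reverse inequality is proved in the same way.
\end{proof}

\section{Proof of Theorem \ref{thm:limit}}

\emph{The case $\alpha>3/2$.} Fix $g<1$ close to $1$. Proposition \ref{prop:edge} gives $\mu_1(H_{N_0})\ge2-C(1-g)^2$, and $\mu_1(\wt M)\ge\mu_1(H_{N_0})$ by interlacing.

For the upper bound, apply Lemma \ref{lem:add} to all pairs with $E=z_{N_0}(g)>2$, $\epsilon=N^{-1/2+12\delta}$ and $R=-W$. This is allowed because $\epsilon P^4N\rho\to0$. We obtain $\mu_1(\wt M)\le g+1/g$. Now let $g\to1$.

\emph{The case $1<\alpha<3/2$.} Let $0<|p|,|q|\le P$, and let $I$ be an interval of length $1/L$. The number of ordered pairs $j\ne l$ with $py_j+qy_l\in I$ has $r$-th moment $O((N^2/L)^r)$. Indeed, a multigraph whose spanning forest has $r'$ edges has at most $2r'$ vertices, and it has probability $O(L^{-r'})$. So all these counts are $\caO(N^2/L)$. Similarly, each such interval contains $\caO(1)$ of the points $py_j$.

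Expand in Fourier series and apply Schur's test to the Gram matrix of the exponentials. Uniformly over matrices $A$, this gives
\[
\int\Big|v_x^TAv_x-\frac1N\Tr A\Big|^2\gamma(\dd x)\prec\frac{\|A\|_{\rm HS}^2}L\le\frac NL\|A\|^2 .
\]
Here $v_x$ may be formed from any fixed subset of the sample.

Let $H$ be the block of the first $N-\lfloor N/\log N\rfloor$ indices, and let $m_N(z)=N^{-1}\Tr(z-H)^{-1}$. By the Schur complement formula and the last bound, $m_N=1/(z-m_N)+o(1)$ in probability for fixed $z\notin\R$. So $H$ obeys the semicircle law. Moreover, for $x$ outside a set of $\gamma$-measure $o(1)$, the spectral measure of $H$ in the direction $v_x$ is weakly $o(1)$-close to that law. Call such $x$ good.

Divide $[0,1]$ into cells of length $1/(L\log N)$. At least half of them contain a good point. Since $N^k/L^{k-1}$ grows polynomially, a second moment computation shows that, with probability $1-o(1)$, one of these cells contains $k$ of the remaining sample points. Their vectors are within $o(1)$ in norm of $v_x$ for a good $x$. Hence, up to $o(1)$ in norm, $\wt M$ has the compression
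\[
\begin{pmatrix}H&\sqrt k\,v_x\\\sqrt k\,v_x^T&0\end{pmatrix}.
\]
Fix $g\in(0,1)$. If $E=g+1/g$ exceeds the largest eigenvalue of this matrix, then
\[
E>k\,v_x^T(E-H)^{-1}v_x\ge kg-o(1).
\]
This fails when $g>(k-1)^{-1/2}$, that is, when $2<E<k/\sqrt{k-1}$. \qed

\begin{thebibliography}{99}
\small
\bibitem{AL} A. Adhikari and M. Lemm. Universal eigenvalue statistics for dynamically defined matrices. arXiv:2201.00851, 2022.
\bibitem{ALY} A. Adhikari, M. Lemm, and H.-T. Yau. Global eigenvalue distribution of matrices defined by the skew-shift. arXiv:1903.11514, 2019.
\bibitem{BBP} J. Baik, G. Ben Arous, and S. P\'ech\'e. Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices. \emph{Ann. Probab.}, 33, 2005.
\bibitem{BSS} J. Batson, D. Spielman, and N. Srivastava. Twice-Ramanujan sparsifiers. \emph{SIAM J. Comput.}, 41, 2012.
\bibitem{Bourgade} P. Bourgade. Extreme gaps between eigenvalues of Wigner matrices. \emph{J. Eur. Math. Soc.}, 24, 2022.
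\bibitem{CL} T.-K. Chan and J. O. Lee. Linear spectral statistics for entrywise-transformed spiked Wigner matrices under shifted $L^4$ profile admissibility. arXiv:2608.07820, 2026.
\bibitem{CS} X. Cheng and A. Singer. The spectrum of random inner-product kernel matrices. \emph{Random Matrices Theory Appl.}, 2, 2013.
\bibitem{DV} Y. Do and V. Vu. The spectrum of random kernel matrices: universality results for rough and varying kernels. \emph{Random Matrices Theory Appl.}, 2, 2013.
\bibitem{EYY} L. Erd\H os, H.-T. Yau, and J. Yin. Rigidity of eigenvalues of generalized Wigner matrices. \emph{Adv. Math.}, 229, 2012.
\bibitem{Feldman} M. J. Feldman. Spectral properties of elementwise-transformed spiked matrices. \emph{SIAM J. Math. Data Sci.}, 7, 2025.
\bibitem{GKKMZ} A. Guionnet, J. Ko, F. Krzakala, P. Mergny, and L. Zdeborov\'a. Spectral phase transitions in non-linear Wigner spiked models. arXiv:2310.14055, 2023.
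\bibitem{HZG} M. Haikin, R. Zamir, and M. Gavish. Random subsets of structured deterministic frames have MANOVA spectra. \emph{Proc. Natl. Acad. Sci. USA}, 114, 2017.
\bibitem{HR} I. Haviv and O. Regev. The restricted isometry property of subsampled Fourier matrices. In \emph{Geometric Aspects of Functional Analysis}. Springer, 2017.
\bibitem{HL} J. Huang and B. Landon. Rigidity and a mesoscopic central limit theorem for Dyson Brownian motion for general $\beta$ and potentials. \emph{Probab. Theory Related Fields}, 175, 2019.
\bibitem{HXX} J. Huang, S. Xu, and Y. Xu. Dynamical edge universality and the Airy$_\beta$ line ensemble. arXiv:2611.25364, 2026.
\bibitem{KY} A. Knowles and J. Yin. The isotropic semicircle law and deformation of Wigner matrices. \emph{Comm. Pure Appl. Math.}, 66, 2013.
\bibitem{LT} M. Ledoux and M. Talagrand. \emph{Probability in Banach Spaces}. Springer, 1991.
\bibitem{LL} A. Lee and J. O. Lee. Fluctuations of the largest eigenvalues of transformed spiked Wigner matrices. arXiv:2502.04720, 2025.
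\bibitem{LS} J. O. Lee and K. Schnelli. Edge universality for deformed Wigner matrices. \emph{Rev. Math. Phys.}, 27, 2015.
\bibitem{LKZ} T. Lesieur, F. Krzakala, and L. Zdeborov\'a. MMSE of probabilistic low-rank matrix estimation: universality with respect to the output channel. In \emph{53rd Allerton Conference}, 2015.
\bibitem{MH} B. Moniri and H. Hassani. Signal-plus-noise decomposition of nonlinear spiked random matrix models. arXiv:2405.18274, 2024.
\bibitem{Peche} S. P\'ech\'e. The largest eigenvalue of small rank perturbations of Hermitian random matrices. \emph{Probab. Theory Related Fields}, 134, 2006.
\bibitem{PWBM} A. Perry, A. S. Wein, A. S. Bandeira, and A. Moitra. Optimality and sub-optimality of PCA I: spiked random matrix models. \emph{Ann. Statist.}, 46, 2018.
\bibitem{RR} A. Rahimi and B. Recht. Random features for large-scale kernel machines. In \emph{Advances in Neural Information Processing Systems}, 2007.
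\bibitem{RV} M. Rudelson and R. Vershynin. On sparse reconstruction from Fourier and Gaussian measurements. \emph{Comm. Pure Appl. Math.}, 61, 2008.
\bibitem{vSW} P. von Soosten and S. Warzel. Random characteristics for Wigner matrices. \emph{Electron. Commun. Probab.}, 24, 2019.
\bibitem{SV} N. Srivastava and R. Vershynin. Covariance estimation for distributions with $2+\varepsilon$ moments. \emph{Ann. Probab.}, 41, 2013.
\bibitem{TW} C. A. Tracy and H. Widom. On orthogonal and symplectic matrix ensembles. \emph{Comm. Math. Phys.}, 177, 1996.
\bibitem{NL} Tracy--Widom--Airy statistics at each spectral edge for sample covariance matrices with non-linear data. arXiv:2612.21535, 2026.
\bibitem{Tropp} J. A. Tropp. Freedman's inequality for matrix martingales. \emph{Electron. Commun. Probab.}, 16, 2011.
\bibitem{TWh} G. H. Tucci and P. A. Whiting. Eigenvalue results for large scale random Vandermonde matrices with unit complex entries. \emph{IEEE Trans. Inform. Theory}, 57, 2011.
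\end{thebibliography}
\end{document}
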